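# On Robust Fractional 0-1 Programming with Exchangeable Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust fractional 0-1 programs with a fixed number $m$ of ratios, nonnegative data, and deviations of at most a fixed fraction $\delta<1$ of the nominal coefficients. An uncertainty set is *exchangeable* if its normalized deviations may be permuted among the variables. Such a set need not be convex, and it may couple numerators, denominators, and different ratios in any way. We prove that, over any feasible set and for fixed $\varepsilon$, polynomially many approximate solutions of nominal fractional programs form a list that contains a $(1-\varepsilon)$-optimal solution for every exchangeable set. The list is computed without knowing the set. For budgeted sets, and for convex exchangeable sets with efficient linear optimization, the robust problem therefore has a polynomial-time approximation scheme whenever the nominal problem has one for every fixed number of ratios. Under a matroid or a knapsack constraint, the degree of the polynomial is independent of $\varepsilon$. In contrast, when two ratios share a budget on the number of disrupted items, the unconstrained problem is $\Sigma_2^p$-complete. Unless P = NP, it has no fully polynomial scheme, and neither exchangeability nor $\delta<1$ can be dropped from our results.

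**Keywords:** fractional 0-1 programming • robust optimization • budgeted uncertainty • approximation schemes • polynomial hierarchy

## 1. Introduction

Sums of ratios model expected revenues, market shares, and returns on investment; see the survey by Borrero et al. (2017). Let $I=\{1,\dots,m\}$ index the ratios and $J=\{1,\dots,n\}$ the items. For a nonempty set $X\subseteq\mathbb B^n=\{0,1\}^n$, the nominal problem is

$$\max_{x\in X}\ \sum_{i\in I}\frac{a_{i0}+\sum_{j\in J}a_{ij}x_j}{b_{i0}+\sum_{j\in J}b_{ij}x_j}.\tag{FP}$$

In the robust problem, $a_{ij}$ and $b_{ij}$ are replaced by $a_{ij}+d^a_{ij}\xi_{ij}$ and $b_{ij}+d^b_{ij}\chi_{ij}$, with unknown multipliers $\xi_{ij},\chi_{ij}\in[-1,1]$. We collect the $2m$ multipliers of item $j$ in a vector $\zeta_j$ and call $\zeta=(\zeta_1,\dots,\zeta_n)$ a *scenario*. Let $f(x,\zeta)$ be the resulting objective value. For a nonempty set $\mathcal U$ of scenarios, we consider

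$$Z^\star_{\mathcal U}=\max_{x\in X}F_{\mathcal U}(x),\qquad F_{\mathcal U}(x)=\inf_{\zeta\in\mathcal U}f(x,\zeta).\tag{RFP[$\mathcal U$]}$$

Mehmanchi et al. (2020) showed that several budgeted sets preserve the tractability of a single ratio, whereas general polyhedra do not. For multiple ratios, they gave mixed-integer linear programming (MILP) formulations. This leaves two questions. Is a robust sum of ratios harder than a nominal one? And which property of an uncertainty set keeps the problem manageable? We show that robustness can make exact optimization much harder, but that symmetry of the set is enough to preserve approximation schemes.

The following assumptions hold throughout, except where we say otherwise.

**Assumption 1.** *All coefficients and deviations are nonnegative rationals, and the nominal denominators are positive on $X$.*

**Assumption 2.** *There is a rational constant $\delta<1$ with $d^a_{ij}\le\delta a_{ij}$ and $d^b_{ij}\le\delta b_{ij}$ for all $i\in I$, $j\in J$.*

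For example, the case study of Mehmanchi et al. (2020) has $m=3$ and $\delta=1/2$.

We identify $x\in\mathbb B^n$ with its set of items. A polynomial-time approximation scheme (PTAS) finds a $(1-\varepsilon)$-optimal solution in polynomial time for each fixed $\varepsilon>0$. It is *efficient* (EPTAS) if the degree of the polynomial does not depend on $\varepsilon$, and *fully polynomial* (FPTAS) if the time is also polynomial in $1/\varepsilon$.

### 1.1. Relevant Literature

**1.1.1. Fractional Programming.** A single ratio reduces to linear optimization over $X$ (Megiddo 1979), but two ratios are NP-hard (Prokopyev et al. 2005). For fixed $m$, approximation schemes were given by Rusmevichientong et al. (2009), Mittal and Schulz (2013), Elbassioni and Nguyen (2014), and Désir et al. (2022). In particular, unconstrained FP with nonnegative data has an FPTAS for fixed $m$. The framework of Mittal and Schulz builds on the approximate Pareto sets of Papadimitriou and Yannakakis (2000). When $m$ is part of the input, no constant factor is achievable unless NP ⊆ BPP (Désir et al. 2022), although submodular special cases are approximable (Han et al. 2022). All of these results concern nominal problems.

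**1.1.2. Robust Optimization.** Bertsimas and Sim (2003) solve the budgeted counterpart of a linear 0-1 problem by enumerating a dual threshold, and Poss (2018) extends this to a fixed number of knapsack constraints on the deviations. See Buchheim and Kurtz (2018) and Poss et al. (2026) for the complexity of robust linear problems. Rusmevichientong and Topaloglu (2012) treat a single logit ratio with uncertain preferences. The reformulations of Mehmanchi et al. (2020) dualize the adversary's problem. They can do so because that problem either separates by ratio or has a linear objective.

For a linear objective with one multiplier per item, symmetric uncertainty is closely related to minimizing a symmetric norm. Chakrabarty and Swamy (2019) approach such problems by guessing a few thresholds, and Gupta et al. (2025) study lists that serve many norms at once. These works do not need Assumption 2, but they rely on the fact that the worst case is found by sorting. In our setting the multipliers are vectors, and the objective is neither quasi-convex nor quasi-concave in them.

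We borrow threshold guessing from this literature. We also use the idea, from the linear grouping of Fernandez de la Vega and Lueker (1981), of letting larger items stand in for smaller ones. A PTAS for a $\Sigma_2^p$-hard problem was obtained earlier by Caprara et al. (2014), for a bilevel knapsack problem.

### 1.2. Structure and Contributions of This Paper

To our knowledge, no approximation scheme was known for a robust sum of ratios whose adversary's problem is itself NP-hard. Under Assumptions 1 and 2, we obtain the following results.

- In Section 2, we define exchangeable sets. We show that a budget on the number of disrupted items makes the unconstrained two-ratio problem $\Sigma_2^p$-complete and strongly NP-hard (Theorem 1).
- In Section 3, we prove the main result. For fixed $m$, $\delta$, and $\varepsilon$, a list of $O(n^{2m+1})$ approximate solutions of nominal problems contains a $(1-\varepsilon)$-optimal solution for every exchangeable set (Theorem 2).
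- In Section 4, we derive approximation schemes, for fixed $m$ and $\delta$, under budgeted sets and under convex exchangeable sets with efficient linear optimization (Theorem 3 and Corollary 1).
- In Section 5, we show that exchangeability and $\delta<1$ are needed unless P = NP. We also show that the length of the list must grow as $2^{(1/\varepsilon)^{\Omega(m)}}$, which matches the form of our upper bound.

## 2. Model of Data Uncertainty

### 2.1. Budgeted Uncertainty Sets

Written in terms of multipliers, and in the form used in their reformulations, the five sets of Mehmanchi et al. (2020) are as follows.

- *Disjoint.* For each $i$, at most $\Gamma_i^a$ of the $\xi_{ij}$ and at most $\Gamma_i^b$ of the $\chi_{ij}$ are nonzero.
- *Shared ratio budget.* For each $i$, at most $\Gamma_i$ of the $\xi_{ij}$ and $\chi_{ij}$ together are nonzero.
- *Matched sets.* For each $i$, at most $\Gamma_i$ items have $(\xi_{ij},\chi_{ij})\ne0$.
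- *Matched effects.* As for matched sets, with $\xi_{ij}=\chi_{ij}$.
- *Single budget.* All $\chi_{ij}$ vanish, and at most $\Gamma$ of the $\xi_{ij}$ are nonzero.

None of these describes an event that strikes one item in all ratios, such as a quality problem that affects a product in every customer class. We therefore add the *item budget*

$$\mathcal U^{\rm item}=\{\zeta:\ \zeta_j\neq0\text{ for at most }\Gamma\text{ items }j\}.$$

We call these six sets *budgeted*.

### 2.2. Exchangeable Uncertainty Sets

A *rearrangement* of $\zeta$ is a scenario $(\zeta_{\varphi(1)},\dots,\zeta_{\varphi(n)})$, where $\varphi$ is a permutation of $J$. A set $\mathcal U$ is *exchangeable* if it contains all rearrangements of its scenarios. Only the multipliers are permuted. The coefficients and deviations may differ arbitrarily among the items.

All budgeted sets are exchangeable. So are the sets defined by $\sum_j\|\zeta_j\|^p\le\Gamma$ for any norm and any $p>0$, and those defined by bounds on $\sum_j\zeta_j$. Unions and nonempty intersections of exchangeable sets are exchangeable.

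### 2.3. RFP[$\mathcal U^{\rm item}$] with Two Ratios Is $\Sigma_2^p$-Complete

We use an auxiliary problem, *zero avoidance*. An instance consists of integers $z_0$ and $p_j,t_j$ for $j\in J$, a set $J_0\subseteq J$ of compulsory items, and an integer $1\le\Gamma\le|J_0|$. For $S'\subseteq S\subseteq J$, put

$$z(S,S')=z_0+\sum_{j\in S}p_j+\sum_{j\in S'}t_j .$$

The set $S$ *avoids zero* if $J_0\subseteq S$ and $z(S,S')\ne0$ for all $S'\subseteq S$ with $|S'|=\Gamma$. Let $N=1+|z_0|+\sum_j(|p_j|+|t_j|)$.

**Proposition 1.** *Fix $\delta\in(0,1)$. From an instance of zero avoidance, one can construct in polynomial time an integer $M$ and an instance of* RFP[$\mathcal U^{\rm item}$] *with $m=2$, $X=\mathbb B^n$, and the same $\Gamma$. Its optimal value is at least $2+2/M^2$ if some set avoids zero, and at most $2$ otherwise. The number $M$ and all data are integers bounded by a polynomial in $n$ and $N$.*

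**Proof.** Put $C=\lceil2N/\delta\rceil+N$, $G=(\Gamma+1)N$, $B=G|J_0|$, and $M=B+(C+N)n$. For a selected set $S$, both ratios have the certain numerator $A=\Gamma N+C|S|+G|S\cap J_0|$. The denominators have the data

$$b_{10},b_{20}=B\pm z_0,\qquad b_{1j},b_{2j}=C\pm p_j,\qquad d^b_{1j},d^b_{2j}=N\pm t_j,$$

with the plus sign in the first ratio. Assumptions 1 and 2 hold.

Suppose that the items of $S'\subseteq S$ take their upper values and the others are nominal. The denominators are then $V\pm z$, where $V=B+C|S|+N|S'|\le M$ and $z=z(S,S')$. The objective is $2AV/(V^2-z^2)$.

If $J_0\subseteq S$, a worst case has this form with $|S'|=\Gamma$, and then $A=V$. The objective equals $2$ if $z=0$ and is at least $2+2/M^2$ otherwise.

If $J_0\not\subseteq S$, take $S'=\emptyset$. Then $A\le V-N$ and $V\ge N>|z|$. Hence $AV\le V^2-z^2$, and the objective is at most $2$. □

**Theorem 1.** *Fix $\delta\in(0,1)$, and let $m=2$, $X=\mathbb B^n$, and $\mathcal U=\mathcal U^{\rm item}$.*

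*(a) Deciding whether $Z^\star_{\mathcal U}$ exceeds a given rational is $\Sigma_2^p$-complete.*

*(b) For $\Gamma=3$, the problem is strongly NP-hard and has no FPTAS unless* P = NP.

**Proof.** (a) A worst case lowers the numerators and raises the denominators of at most $\Gamma$ items as far as possible. The problem is therefore in $\Sigma_2^p$.

The following question is $\Sigma_2^p$-complete (Eggermont and Woeginger 2013; see also Caprara et al. 2014). Given positive integers $q_1,\dots,q_k$, $L$, and $r\le k$, is some integer in $[L,L+2^r)$ not a subset sum of the $q_h$?

Create $2k$ compulsory items with $p_j=0$ and with $t_j$ equal to $q_1,\dots,q_k,0,\dots,0$. Create $r$ further items with $t_j=0$ and with $p_j$ equal to $-2^0,\dots,-2^{r-1}$. Put $z_0=-L$ and $\Gamma=k$. The set $S$ selects an integer in the interval, and $\sum_{j\in S'}t_j$ ranges over all subset sums. Proposition 1 completes the reduction.

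(b) We ask whether a graph on $\{1,\dots,\nu\}$ has an independent set of size $k$. Put $\lambda_v=2\nu^2v+v^2$. The sum $\lambda_u+\lambda_v$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$. We first let $p_j$ and $t_j$ be vectors in $\mathbb Z^4$, with $z_0=0$. The items are:

- for each vertex $v$, an item with $p_j=(1,0,0,0)$ and $t_j=(0,1,0,\lambda_v)$;
- for each edge $uv$, an item with $t_j=(-k,-2,0,-\lambda_u-\lambda_v)$;
- for each $c\in\{0,\dots,\nu\}\setminus\{k\}$, a count item with $t_j=(-c,0,-2,0)$;
- two helper items with $t_j=(0,0,1,0)$.

All items other than vertex items are compulsory and have $p_j=0$.

For $|S'|=3$, the second and third coordinates of $z(S,S')$ vanish in exactly two cases. In the first, $S'$ consists of a count item and both helpers. Then $z=0$ exactly when $S$ contains $c\neq k$ vertices. In the second, $S'$ consists of an edge and two vertices. Then $z=0$ exactly when $S$ contains $k$ vertices and the two vertices are the ends of the edge. Thus a set $S\supseteq J_0$ avoids zero if and only if its vertices form an independent set of size $k$.

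Reading the vectors as four digits in a sufficiently large polynomial base gives an equivalent instance with polynomial $N$. Proposition 1 then gives polynomially bounded data and an inverse-polynomial gap. □

The decision version of MILP is in NP. Hence, unless NP $=\Sigma_2^p$, no equivalent MILP for the item budget can be constructed in polynomial time. The FPTAS for the nominal problem is lost as well.

## 3. One List for All Exchangeable Sets

In this section, we attach to each solution a *profile* that does not depend on the uncertainty set. Solutions with close profiles offer the adversary nearly the same outcomes (Section 3.2). A solution with a prescribed profile can be found by a nominal problem (Section 3.3).

### 3.1. Sizes, Directions, and Profiles

We treat the numerators and denominators uniformly as $2m$ *rows*

$$\ell_k(x,\zeta)=c_{k0}+\sum_{j\in J}(c_{kj}+d_{kj}\zeta_{kj})x_j,\qquad k=1,\dots,2m.$$

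Fix $\varepsilon\in(0,1)$. We use two elementary facts. First,

$$(1-\delta)\,\ell_k(x,0)\le\ell_k(x,\zeta)\le2\,\ell_k(x,0).\tag{1}$$

Second, multiplying each row by a factor in $[1-\varepsilon/3,1+\varepsilon/3]$ multiplies the objective by a factor in $[1-\varepsilon,1+\varepsilon]$. Define

$$\eta=\Big\lceil\frac{300m}{(1-\delta)\varepsilon}\Big\rceil^{-1},\quad D=(1+1/\eta)^{4m},\quad Q=(1+2/\eta)^{2m},\quad\theta=\frac{\eta}{DQ},\quad\tau=\frac\theta2 .$$

A vector $T\in\mathbb R_+^{2m}$ is a *scale* of $x$ if $\ell_k(x,0)\le T_k\le2\ell_k(x,0)$ for all $k$. The largest term of a row is at least a $1/(n+1)$ fraction of its value. Hence every $x$ has a scale with

$$T_k\in\{2^hc_{kj}:\ 0\le j\le n,\ 0\le h\le\lceil\log_2(n+1)\rceil\}\cup\{0\}.\tag{2}$$

Given $T$, an item is *excluded* if $c_{kj}>T_k$ for some $k$. For any other item, let $w_j\le1$ be the largest value of $c_{kj}/T_k$ over the rows with $T_k>0$. The item is *negligible* if $w_j<\eta/n$ and *regular* otherwise.

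The *size* $s_j$ of a regular item is the smallest number $2^{-h}\ge w_j$ with integer $h\ge0$. Its *direction* is the vector $(u_{kj},e_{kj})_k$ obtained by rounding $c_{kj}/(T_ks_j)$ and $d_{kj}/(T_ks_j)$ down to multiples of $\eta$. These entries are zero if $T_k=0$. There are at most $D$ directions and at most $1+\log_2(n/\eta)$ sizes.

The *mass* of a set of regular items is the sum of their sizes. Let $W(y)$ be the mass of the regular items of $y$. If $T$ is a scale of $x$, then $x$ has no excluded item and

$$W(x)\le2\sum_{k:\,T_k>0}\ell_k(x,0)/T_k\le4m .$$

The *color* $\hat\zeta_j$ of a multiplier vector is obtained by rounding its entries down to multiples of $\eta$. There are at most $Q$ colors. Put

$$\hat\ell_k(y,\zeta)=\sum_{j\text{ regular}}s_j(u_{kj}+e_{kj}\hat\zeta_{kj})\,y_j .$$

The negligible items together contribute at most $2\eta T_k$ to row $k$. Rounding changes the contribution of a regular item by at most $3\eta s_jT_k$. Hence every $y$ without excluded items satisfies

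$$\big|\ell_k(y,\zeta)-c_{k0}-T_k\hat\ell_k(y,\zeta)\big|\le(2+3W(y))\,\eta T_k.\tag{3}$$

This also holds when $T_k=0$, because all item coefficients of $y$ in that row then vanish.

The *profile* $P_y(g,s)$ is the mass of the items of $y$ that have direction $g$ and size at least $s$. Two solutions $x,y$ are *close* if neither contains an excluded item and $|P_x(g,s)-P_y(g,s)|\le\tau$ for all $g$ and $s$.

### 3.2. Close Solutions Have Nearly the Same Outcomes

Close solutions may contain very different numbers of items, and an exchangeable set may be sensitive to these numbers. The next result shows that the adversary can nevertheless imitate any attack on one solution by an attack on the other.

**Proposition 2.** *Let $T$ be a scale of $x$, and let $y$ be close to $x$. Every scenario $\zeta$ has rearrangements $\zeta'$ and $\zeta''$ such that, for all $k$,*

$$|\ell_k(x,\zeta')-\ell_k(y,\zeta)|\le44m\eta T_k,\qquad|\ell_k(x,\zeta)-\ell_k(y,\zeta'')|\le44m\eta T_k .$$

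**Proof.** We build an injection $\varphi$ from some of the items of $x$ to the items of $y$ that preserves directions. We then extend it arbitrarily to a permutation of $J$ and set $\zeta'_j=\zeta_{\varphi(j)}$. Fix a direction $g$. Call an item of this direction *heavy* if its size exceeds $\theta$, and *light* otherwise.

*Heavy items.* For a size $s>\theta$, the mass of the items of $x$ of size exactly $s$ is $P_x(g,s)-P_x(g,2s)$. It differs from the corresponding mass for $y$ by at most $2\tau<s$. Both masses are multiples of $s$, so they are equal. Let $\varphi$ match these items bijectively.

The heavy items now contribute equally to $\hat\ell_k(x,\zeta')$ and $\hat\ell_k(y,\zeta)$. Moreover, the profiles restricted to light items still differ by at most $\tau$.

*Light items.* List the light items of $x$, and those of $y$, by nonincreasing size. From the list of $y$, discard the shortest initial segment of mass at least $Q\theta+\tau$. If there is no such segment, discard the whole list. The discarded mass $\Delta$ is at most $Q\theta+\tau+\theta$.

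Keep a balance $\beta_z$ for each color $z$, initially zero. Scan the remaining items $l$ of $y$ in order. For $z=\hat\zeta_l$, perform two operations:

1. If $\beta_z<s_l$, take the first unused item $j$ in the list of $x$, set $\varphi(j)=l$, and add $s_j$ to $\beta_z$.
2. Subtract $s_l$ from $\beta_z$.

We claim that the item $j$ exists whenever it is needed, that $s_j\ge s_l$, and that all balances lie in $[0,\theta]$ after each step.

Suppose that this holds before $l$ is scanned, and let $\sigma$ be the mass scanned so far, not counting the discarded items. The used mass of $x$ is $\sigma+\sum_z\beta_z\le\sigma+Q\theta$. The light items of $y$ of size at least $s_l$ have mass at least

$$\Delta+\sigma+s_l\ \ge\ Q\theta+\tau+\sigma+s_l .$$

By closeness, the light items of $x$ of size at least $s_l$ have mass greater than $\sigma+Q\theta$. One of them is therefore unused, so the first unused item has $s_j\ge s_l$.

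If $j$ is taken, the new balance $\beta_z+s_j-s_l$ lies in $[0,s_j)$. Otherwise, the balance decreases and remains nonnegative. This proves the claim.

At the end, the items of $x$ that are mapped to color $z$ have the same mass as the scanned items of color $z$, plus $\beta_z$. The total light masses differ by at most $\tau$, so the unused items of $x$ have mass at most $\Delta+\tau$. One unit of mass with direction $g$ and color $z$ contributes $u_k+e_kz_k\in[-2,2]$ to a rounded row. Hence direction $g$ changes a rounded row by at most

$$2\big(Q\theta+\Delta+(\Delta+\tau)\big)\le(6Q+7)\theta\le13Q\theta .$$

Summing over the directions gives $|\hat\ell_k(x,\zeta')-\hat\ell_k(y,\zeta)|\le13\eta$.

We have $W(x)\le4m$ and $W(y)\le4m+D\tau\le4m+1$. By (3), the rows differ by at most $(24m+20)\eta T_k\le44m\eta T_k$. The construction of $\varphi$ used only closeness, which is symmetric. Exchanging $x$ and $y$ therefore gives $\zeta''$. □

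### 3.3. Finding a Close Solution with a Nominal Problem

A profile has logarithmically many entries. We now reduce closeness to a number of conditions that is independent of $n$. Put

$$R=16m/\tau+D+1,\qquad\gamma=\frac{\tau}{32(4m+1)R^2}.$$

A *specification* has three parts.

1. A vector $T$ satisfying (2), with positive entries in the denominator rows.
2. At most $8m/\tau$ *marked* pairs $(g,s)$. In each direction, every marked size defines a *cell* of items, and so does every maximal run of consecutive unmarked sizes. The excluded items form one more cell and are assigned size $1$. There are at most $R$ cells.
3. For each cell $C$, a target $\mu_C\in[0,4m]$ that is a multiple of $\gamma$.

Write $W_C(y)=\sum_{j\in C}s_jy_j$. A solution $x$ *meets* the specification if $T$ is a scale of $x$, every cell $C$ defined by an unmarked run has $W_C(x)\le\tau/2$, and $\mu_C\le W_C(x)<\mu_C+\gamma$ for all cells.

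**Proposition 3.** *There are at most $2^{\eta^{-O(m)}}n^{2m+1}$ specifications, and every $x\in X$ meets one of them. If $x$ meets a specification and $y$ satisfies*

$$|W_C(y)-\mu_C|\le\frac{\tau}{4R}\qquad\text{for all cells }C,\tag{4}$$

*then $y$ is close to $x$.*

**Proof.** There are $(O(n\log(2n)))^{2m}$ choices of $T$. There are at most $(D(1+\log_2(n/\eta))+1)^R$ choices of marks and at most $(4m/\gamma+1)^R$ choices of targets. The numbers $D$, $R$, and $1/\gamma$ are $\eta^{-O(m)}$. The inequality $(\ln t)^r\le r!\,t$ for $t\ge1$ absorbs all logarithms into one factor of $n$, which proves the count.

Given $x$ and a scale from (2), mark $(g,s)$ if

$$\lfloor2P_x(g,s)/\tau\rfloor>\lfloor2P_x(g,2s)/\tau\rfloor .$$

At most $2W(x)/\tau\le8m/\tau$ pairs are marked, and each unmarked run has mass less than $\tau/2$ in $x$. Rounding the cell masses down gives the targets.

Now assume (4). Then $|W_C(y)-W_C(x)|\le\tau/(2R)$ for every cell. In particular, $y$ has no excluded item. A profile entry is the mass of some whole cells, plus possibly a part of one unmarked run. That part has mass in $[0,\tau/2]$ for $x$ and in $[0,\tau/2+\tau/(2R)]$ for $y$. The two profile entries therefore differ by at most

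$$(R-1)\frac{\tau}{2R}+\frac\tau2+\frac{\tau}{2R}=\tau .\qquad\square$$

**Proposition 4.** *For every specification, one can write down an instance of* FP *over $X$ that has at most $2R$ ratios and satisfies Assumption 1, with the following property. If some $x\in X$ meets the specification, then every $(1-\gamma^2)$-optimal solution of this instance satisfies (4).*

**Proof.** Consider the problem

$$\max_{y\in X}\ \sum_C\left(\frac{1+W_C(y)}{2+\mu_C+W_C(y)}+\frac{4(1+\mu_C)}{4+3\mu_C+W_C(y)}\right).\tag{5}$$

With $t=(1+W_C(y))/(1+\mu_C)$, the term of cell $C$ equals

$$\frac t{t+1}+\frac4{t+3}=\frac32-\psi(t),\qquad\psi(t)=\frac{(t-1)^2}{2(t+1)(t+3)} .$$

For $t>0$, we have $\min\{(t-1)^2,1\}/30\le\psi(t)\le(t-1)^2/6$.

At $x$, every cell has $|t-1|\le\gamma$, so the values $\psi(t)$ sum to at most $R\gamma^2/6$. The optimum of (5) is at most $3R/2$. At a $(1-\gamma^2)$-optimal $y$, the values $\psi(t)$ therefore sum to at most $2R\gamma^2<1/30$. Thus every cell has $|t-1|\le\sqrt{60R}\,\gamma\le8R\gamma$, and

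$$|W_C(y)-\mu_C|\le8(4m+1)R\gamma=\frac{\tau}{4R}.\qquad\square$$

Combining Propositions 2–4 gives our main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. There is a number $\Lambda=\big(300m/((1-\delta)\varepsilon)\big)^{O(m)}$ such that, without access to an uncertainty set, one can generate at most $2^\Lambda n^{2m+1}$ instances of* FP *over $X$, each with at most $\Lambda$ ratios, that have the following property.*

*Let $\mathcal L$ contain a $(1-1/\Lambda)$-optimal solution of each instance. Then for every $x\in X$ there is $y\in\mathcal L$ such that*

$$(1-\varepsilon)F_{\mathcal U}(x)\le F_{\mathcal U}(y)\le(1+\varepsilon)F_{\mathcal U}(x)\qquad\text{for all exchangeable }\mathcal U .$$

*In particular, $\mathcal L$ contains a $(1-\varepsilon)$-optimal solution of* RFP[$\mathcal U$] *for every exchangeable $\mathcal U$.*

**Proof.** Generate (5) for every specification. Given $x$, take a specification that it meets, and let $y$ be the corresponding member of $\mathcal L$. By Propositions 3 and 4, $y$ is close to $x$.

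By (1), every row of $x$ is at least $(1-\delta)T_k/2$ in every scenario. The errors in Proposition 2 are therefore at most a fraction $88m\eta/(1-\delta)\le\varepsilon/3$ of the rows of $x$.

Let $\mathcal U$ be exchangeable and $\zeta\in\mathcal U$. Then $\zeta',\zeta''\in\mathcal U$, and

$$f(y,\zeta)\ge(1-\varepsilon)f(x,\zeta')\ge(1-\varepsilon)F_{\mathcal U}(x),\qquad F_{\mathcal U}(y)\le f(y,\zeta'')\le(1+\varepsilon)f(x,\zeta).$$

Taking infima over $\zeta$ completes the proof. □

**Remark 1.** Proposition 2 concerns only the rows. Theorem 2 therefore extends to any nonnegative objective that changes by a factor $1\pm O(\varepsilon)$ when each row changes by a factor $1\pm\varepsilon$. Examples are the minimum and the product of a fixed number of ratios. Another example is a sum of arbitrarily many ratios whose numerators and denominators are nonnegative combinations of a fixed number of uncertain rows.

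**Remark 2.** Suppose that the items fall into a fixed number of known groups and that $\mathcal U$ is invariant only under permutations within groups. The same proof applies after the group of an item is appended to its direction.

## 4. Approximation Schemes for RFP[$\mathcal U$]

### 4.1. Evaluating a Solution

To select a solution from $\mathcal L$, we need some access to $\mathcal U$. We call $\mathcal U$ *accessible* if it is budgeted, or if it is compact and convex and linear functions can be optimized over it to any additive accuracy in polynomial time.

**Proposition 5.** *Fix $m$ and $\delta$, and let $\mathcal U$ be accessible. Given $y\in X$, one can find $\zeta\in\mathcal U$ with $f(y,\zeta)\le(1+\varepsilon)F_{\mathcal U}(y)$ in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** Define the *outcome* of $\zeta$ as the vector with entries $\ell_k(y,\zeta)/\ell_k(y,0)$, omitting zero rows. By (1), it lies in the box $[1-\delta,2]^{2m}$. Put $\rho=(1-\delta)\varepsilon/3$. It suffices to find polynomially many scenarios in $\mathcal U$ whose outcomes approximate every outcome within $\rho$ in each coordinate. We then return the one with the smallest objective value.

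Let $\mathcal U$ be budgeted. Rounding the multipliers toward zero to multiples of $\rho/2$ preserves membership in $\mathcal U$ and changes an outcome by at most $\rho/2$. Process the items by dynamic programming, trying all rounded multiplier vectors for each item. A state records the at most $2m$ budget counters and the sum of the items' normalized deviations, each rounded down to a multiple of $\rho/(2n)$. Keep one partial scenario per state. There are polynomially many states, and two scenarios with the same final state have outcomes within $\rho/2$ of each other.

Let $\mathcal U$ be convex. Its outcomes form a compact convex set of diameter $O(\sqrt m)$. Choose a grid such that every point of the box is within Euclidean distance $\rho/3$ of a grid point. For each grid point, minimize the squared distance to the outcome set within $\rho^2/9$. The Frank–Wolfe method does this with $O(m/\rho^2)$ approximate linear optimizations, and it returns a scenario in $\mathcal U$ (Jaggi 2013, Theorem 1). Every outcome is then within $(1+\sqrt2)\rho/3<\rho$ of a computed one. □

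Choosing the member of $\mathcal L$ with the largest computed value yields a solution of value at least $\frac{1-\varepsilon}{1+\varepsilon}Z^\star_{\mathcal U}$. We obtain a counterpart, for multiple ratios and approximation schemes, of the single-ratio theorems of Mehmanchi et al. (2020).

**Theorem 3.** *Consider any class of feasible sets over which* FP, *under Assumption 1, has a PTAS for every fixed number of ratios. Then, for all fixed $m$ and $\delta<1$,* RFP[$\mathcal U$] *has a PTAS over this class for all accessible exchangeable sets $\mathcal U$.*

The converse is immediate, because zero deviations are allowed.

### 4.2. Specific Feasible Sets

For many feasible sets, (4) can be solved directly. We say that $X$ has a *pseudopolynomial exact algorithm* if, given nonnegative integer weights and a target, one can find a member of $X$ with exactly that weight, or report that none exists, in time polynomial in $n$ and the largest weight.

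**Corollary 1.** *Fix $m$ and $\delta<1$, and let $\mathcal U$ be accessible and exchangeable.*

*(a) If $X$ consists of the independent sets or the bases of a matroid given by an independence oracle, or is defined by one knapsack inequality with nonnegative weights, then* RFP[$\mathcal U$] *has an EPTAS. Its running time is $2^{(2/\varepsilon)^{O(m)}}$ times a polynomial in the input size.*

*(b) If $X$ has a pseudopolynomial exact algorithm, then* RFP[$\mathcal U$] *has a PTAS.*

**Proof.** It suffices to solve (4) for each specification that some $x\in X$ meets. Note that $2\gamma\le\tau/(4R)$. Also, all sizes are integer multiples of the smallest possible size, which is at least $\eta/n$.

*Knapsack.* In each cell, find by dynamic programming a subset of least knapsack weight whose mass lies in $[\mu_C,\mu_C+\gamma]$. The union of these subsets weighs no more than $x$.

*Matroid.* Let $L$ be the least positive integer with $2R(L+1)2^{-L}\le\gamma$. Partition the items of size greater than $2^{-L}$ into at most $RL$ classes, by cell and size. Guess how many items $x$ has in each class. There are $2^{\eta^{-O(m)}}$ guesses.

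Intersect the matroid polytope, or the base polytope, with the equations for these counts and with the constraints $\mu_C\le W_C(t)\le\mu_C+\gamma$. For the correct guess, the intersection contains $x$. Compute a vertex $t$ by the ellipsoid method (Grötschel et al. 1988).

The point $t$ lies in a face of the matroid polytope of dimension at most $R(L+1)$. Edge directions of this polytope have at most two nonzero entries. Hence at most $2R(L+1)$ coordinates vary on the face, and all other coordinates of $t$ are integral. This observation is due to Grandoni et al. (2014).

Now fix the integral coordinates of $t$, retain the class counts, and drop the mass constraints. The resulting polytope is a nonempty face of the intersection of the matroid polytope with a partition matroid polytope. It is therefore integral (Edmonds 1970). Any of its vertices $y$ has the same class counts as $t$, and it differs from $t$ in at most $2R(L+1)$ of the smaller items. Thus $|W_C(y)-W_C(t)|\le\gamma$ for every cell, which gives (4).

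*Exact algorithm.* In units of the smallest size, the cell masses are integers of at most $n^2/\eta$. Encode them as the digits of one integer weight, and try every digit vector allowed by (4). For fixed $R$, both the weights and the number of trials are polynomial. □

Part (a) covers unconstrained, cardinality-constrained, and knapsack-constrained problems, as well as spanning trees. By Theorem 1(b), it cannot be improved to an FPTAS unless P = NP. Part (b) covers paths in acyclic digraphs. With the exact matching algorithm of Mulmuley et al. (1987), its proof also gives a randomized scheme for perfect matchings.

## 5. Limits of the Results

The restriction to fixed $m$ is needed already for the nominal problem (Désir et al. 2022). We now examine the other hypotheses. The next two results use the feasible set

$$X^{\rm pair}=\{x\in\mathbb B^{2\nu}:\ x_{v0}+x_{v1}=1\text{ for }v=1,\dots,\nu\},$$

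which consists of the bases of a partition matroid. The proofs are in Appendix A.

**Proposition 6.** *Fix $\delta\in(0,1)$, and let $m=1$ and $X=X^{\rm pair}$. Unless* P = NP, *there is no PTAS for accessible polytopes $\mathcal U$ that are not required to be exchangeable.*

**Proposition 7.** *Let $m=6$ and $X=X^{\rm pair}$, and allow $\delta=1$ in the numerators. Unless* P = NP, *there is no polynomial-time constant-factor approximation for accessible exchangeable polytopes $\mathcal U$.*

Our last result is unconditional.

**Proposition 8.** *Let $m\ge2$, $\delta\in(0,1)$, and $0<\varepsilon\le\delta/(8m^2B^2)$ for an even integer $B\ge2$. There is a cardinality-constrained instance with $n=B^{m-1}$ items on which any list that contains a $(1-\varepsilon)$-optimal solution for every exchangeable set has at least $e^{n/16}$ members.*

For fixed $m$ and $\delta$, this lower bound is $2^{\Omega((1/\varepsilon)^{(m-1)/2})}$. The factor $2^\Lambda$ in Theorem 2 therefore has the right form, up to the constant that multiplies $m$ in the top exponent.

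## 6. Conclusion

A budget shared by two ratios moves exact robust fractional 0-1 programming to the second level of the polynomial hierarchy. Nevertheless, for nonnegative data, a fixed number of ratios, and relative deviations bounded away from one, every exchangeable uncertainty set can be handled through approximate solutions of nominal problems. The candidate solutions can be computed before the shape of the set or its budgets are chosen.

The constants in our algorithms are very large, and we do not propose the algorithms for computation in their present form. Proposition 8 shows that a much shorter list would have to use more information about the uncertainty set. We also leave open whether the item budget admits a PTAS when $\delta=1$, because the construction in Proposition 7 uses a different exchangeable set.

## Appendix A. Proofs

In all three proofs, every denominator is the certain constant $1$.

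**Proof of Proposition 6.** Take a cubic graph on $\{1,\dots,\nu\}$ with edge set $E$. Give every item coefficient $1$ and deviation $\delta$. Let $\mathcal U$ consist of the multipliers

$$\xi_{v1}=-\xi_{v0}=\tfrac13\sum_{e\ni v}\omega_e,\qquad\omega\in[-1,1]^E .$$

Linear optimization over this polytope is immediate. Put $\sigma_v=x_{v1}-x_{v0}\in\{-1,1\}$. The objective is $\nu+\frac\delta3\sum_{uv\in E}\omega_{uv}(\sigma_u+\sigma_v)$. Since $|E|=3\nu/2$, its minimum over $\mathcal U$ is

$$F_{\mathcal U}(x)=(1-\delta)\nu+\tfrac{2\delta}3\,\mathrm{cut}(\sigma).$$

The optimum is at most $\nu$, and a maximum cut has at least $3\nu/4$ edges. A $(1-\varepsilon)$-optimal solution therefore gives a $(1-2\varepsilon/\delta)$-optimal cut. Maximum cut in cubic graphs has no PTAS unless P = NP (Alimonti and Kann 2000). □

**Proof of Proposition 7.** Take a 3-SAT formula with $\nu$ variables and an integer $H\ge2$. Selecting item $(v,b)$ assigns the value $b$ to variable $v$. Index the six numerators by $(h,b)\in\{1,2,3\}\times\{0,1\}$. In numerator $(h,b)$, the coefficient and the deviation of item $(v,b')$ both equal $H^{2v+1}$ if $b'=b$, and $H^{2v}$ otherwise. The constant terms are zero.

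Consider a clause whose $h$th literal asks variable $v_h$ to take the value $b_h$. Its scenarios are as follows.

- In numerator $(h,1-b_h)$, all multipliers equal $-1$.
- In numerator $(h,b_h)$, any $\nu-v_h$ items have multiplier $-1$, and all other items have multiplier $-1+H^{-2v_h-1}$.

Let $\mathcal U$ be the convex hull of these scenarios over all clauses. It is exchangeable, and linear optimization over it reduces to sorting. The objective is linear in $\zeta$, so taking the convex hull does not change the worst case.

For a given clause, the adversary cancels the $\nu-v_h$ largest selected coefficients in numerator $(h,b_h)$. These belong to the variables $v>v_h$. The remaining value is at least $1$ if the literal is true. Otherwise, it is at most $1/H+1/(H^2-1)\le2/H$.

Hence the optimum is at least $1$ if the formula is satisfiable and at most $6/H$ if it is not. Since $H$ is arbitrary, the result follows. □

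**Proof of Proposition 8.** Index the items by the points $g_j$ of the grid $\{0,1/B,\dots,(B-1)/B\}^{m-1}$. Let $X$ consist of the sets of $n/2$ items, and put $\beta=1/B^2$. The numerators have zero constant terms and the data

$$a_{ij}=1,\quad d^a_{ij}=\delta g_{ji}\quad(i<m),\qquad a_{mj}=1+\tfrac\delta m\|g_j\|^2,\quad d^a_{mj}=\delta,$$

where $\|\cdot\|$ is the Euclidean norm. Assumptions 1 and 2 hold.

For $A\subseteq J$ with $|A|=n/2$, let $\mathcal U_A$ consist of all rearrangements of the scenario

$$\xi_{il}=-\frac{2g_{li}}m\quad(i<m),\qquad\xi_{ml}=\frac{\|g_l\|^2+\beta\,\mathbf 1[l\in A]}m .$$

These multipliers lie in $[-1,1]$. A selected item $j$ that receives the multipliers of item $l$ contributes

$$m+\tfrac\delta m\big(\|g_j-g_l\|^2+\beta\,\mathbf 1[l\in A]\big).$$

Distinct grid points have squared distance at least $\beta$, so the choice $l=j$ minimizes all contributions simultaneously. Hence, for $S\in X$,

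$$F_{\mathcal U_A}(S)=\frac{mn}2+\frac{\delta\beta}m\,|S\cap A| .$$

The optimum is attained at $S=A$ and is at most $mn$. A $(1-\varepsilon)$-optimal $S$ therefore satisfies

$$\frac n2-|S\cap A|\le\frac{\varepsilon m^2n}{\delta\beta}\le\frac n8 .$$

For fixed $S$ and uniformly random $A$, the mean of $|S\cap A|$ is $n/4$. By Hoeffding's (1963) inequality for sampling without replacement, the event $|S\cap A|\ge3n/8$ has probability at most $e^{-n/16}$. A list that serves every $A$ must therefore have at least $e^{n/16}$ members. □
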